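\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Matrix reduction along the edges of a graph]{The complexity of matrix reduction over a fixed finite field along the edges of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime power $q$. By results of Andr\'en, Hellstr\"om and Markstr\"om and of Christofides, reducing a typical matrix of $\GL{n}{q}$ to the identity takes $(1+o(1))n^2/\log_q n$ row operations.

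Suppose that two rows may be combined only if they are adjacent in a given connected graph. The commutation argument of Christofides then gives a lower bound of order $n^2/\log\Delta$, where $\Delta$ is the maximum degree. We determine how far this can be improved. We prove a lower bound in terms of nested cuts, and show that for every connected graph it is attained up to a factor depending only on $q$.

For connected regular graphs of degree tending to infinity, and for all connected graphs of minimum degree $\omega(\log^2 n)$, we show that the complexity is $(1+o(1))n^2/\log_q\Delta$. On the other hand, whenever $d=o(\log^2 n)$ there are connected graphs of minimum degree at least $d$ for which it is larger by an unbounded factor.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ belong to $\GL{n}{q}$, the group of invertible $n\times n$ matrices over the field with $q$ elements. We wish to turn $A$ into the identity with as few row operations as possible. Throughout, $q$ is fixed and implied constants depend only on $q$. The striped elimination algorithm of Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} uses at most $(1+o(1))n^2/\log_q n$ operations (for $q=2$ see also~\cite{PMH}). Counting sequences of operations gives only half of this as a lower bound. Christofides~\cite{Chr} recovered the missing factor by counting the sequences up to commutation.

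His argument gains much more when there are restrictions on which rows may be combined. Let $G$ be a connected graph on $V=\{1,\ldots,n\}$, where $n\ge2$, with minimum degree $\delta$ and maximum degree $\Delta$. An \emph{operation along $G$} multiplies a row by a non-zero scalar, or interchanges two rows which are adjacent in $G$, or adds a multiple of a row to an adjacent row. Let $D(G)$ be the least $k$ such that every matrix in $\GL{n}{q}$ can be reduced to the identity with at most $k$ of these operations. For $q=2$ this is the problem of synthesising CNOT circuits on a device with coupling graph $G$.

The best general bounds that we know of are due to Wu, He, Yang, Shou, Tian, Zhang and Sun~\cite{Wu}, who work with $q=2$. By adapting the argument of~\cite{Chr} they showed that $D(G)=\Omega(n^2/\log\Delta)$. They also showed that $D(G)=O(n^2)$ and that $D(G)=O(n^2/\log\delta)$, together with a refinement involving several of the smallest degrees. This gives the order of $D(G)$ when $\log\delta$ and $\log\Delta$ are comparable. For other graphs the bounds can differ by a factor of order $\log n$, which is the whole range between Gauss-Jordan elimination and striped elimination.

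Here we find the order of $D(G)$ for every connected graph. Write $\rho(u,v)$ for the distance in $G$, write $N[v]$ and $N[U]$ for closed neighbourhoods, and put
\[
\lambda(v)=\frac{1}{\log_q(\deg(v)+1)},\qquad \mu=\mu(G)=\frac1{n^2}\sum_{u,v\in V}\rho(u,v).
\]
A \emph{nest} is a family $\cF$ of non-empty subsets of $V$, each of size at most $n/2$, such that any two distinct members $U,U'$ satisfy $U\cap U'=\emptyset$ or $N[U]\subseteq U'$ or $N[U']\subseteq U$. Taking the maximum over all nests, we define
\[
\tau=\tau(G)=\max_{\cF}\ \min_{v\in V}\Bigg(\lambda(v)+\sum_{U\in\cF:\ N[v]\subseteq U}\frac1{|U|}\Bigg).
\]
Informally, the bracket is the cost of clearing one entry of the matrix at $v$. One operation there clears about $1/\lambda(v)$ entries, and each set $U$ around $v$ has to be supplied with a new row about once for every $|U|$ entries cleared. The empty nest corresponds to the commutation bound.

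Below, `almost all' refers to a proportion which tends to $1$ as $n\to\infty$, uniformly in $G$.

\begin{theorem}\label{main}
There are constants $c_1,c_2>0$, depending only on $q$, such that the following holds for all connected graphs $G$ on $n\ge 2$ vertices. Every matrix in $\GL{n}{q}$ can be reduced to the identity with at most
\[ c_2\big(n^2\tau(G)+n\mu(G)\big) \]
operations along $G$, and almost all of them need at least $c_1\big(n^2\tau(G)+n\mu(G)\big)$.
\end{theorem}

Our algorithm is accurate enough to show that for many graphs the commutation bound cannot be improved even by a constant factor. Let $B(v,r)$ be the ball of radius $r$ about $v$, and let $R(v)=\sum_r 1/|B(v,r)|$, where the sum is over $1\le r\le\max_u\rho(u,v)$.

\begin{theorem}\label{sharp}
Fix $q$ and let $G$ run through a sequence of connected graphs with $\Delta\to\infty$. Suppose that one of the following holds:
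\begin{itemize}
\item[(a)] $\log\delta=(1+o(1))\log\Delta$, as is the case for regular graphs;
\item[(b)] $\delta/(\log n\log\Delta)\to\infty$;
\item[(c)] $R(v)=o(1/\log\Delta)$ for some vertex $v$ of degree $\Delta$.
\end{itemize}
Then
\[ D(G)=(1+o(1))\frac{n^2}{\log_q\Delta}, \]
and almost all matrices in $\GL{n}{q}$ need asymptotically this many operations along $G$.
\end{theorem}

So a single vertex of large degree can be enough. For example, (c) holds for stars, which are therefore asymptotically as good as complete graphs. It also holds for any graphs with $\Delta\to\infty$ which contain a spanning square grid, since then $|B(v,r)|=\Omega(\Delta+r^2)$ in the relevant range and $R(v)=O(\Delta^{-1/2})$.

Condition (b) holds whenever $\delta/\log^2n\to\infty$. Our last result shows that $\log^2 n$ is the correct threshold.

\begin{theorem}\label{example}
Fix $q$. For all large $n$ and all integers $2\le d\le\sqrt n$ there is a connected graph $G$ on $n$ vertices with $\delta\ge d$, $\Delta=\Theta(\sqrt n)$ and
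\[
D(G)=\Theta\left(\frac{n^2}{\log n}+n^2\min\left\{\frac1{\log d},\frac{\log n}{d}\right\}\right).
\]
In particular, if $d=o(\log^2n)$ then $D(G)$ exceeds $n^2/\log_q\Delta$ by an unbounded factor.
\end{theorem}

For $d=\lceil\log n\rceil$ these graphs have $D(G)=\Theta(n^2/\log\log n)$, although both $n^2/\log\Delta$ and $n\mu$ are $O(n^2/\log n)$. So the nests cannot be left out of Theorem~\ref{main}.

An interchange can be replaced by three additions and a multiplication by $-1$, and in our algorithms interchanges are only ever counted up to a constant factor. Hence all three theorems remain true if interchanges are forbidden, as is usual for CNOT circuits. No attempt has been made to obtain good values of $c_1$ and $c_2$.

Section~2 contains the counting arguments. In Section~3 we show how to do striped elimination at one vertex and how to make many such vertices work together. In Section~4 we describe a procedure which builds an algorithm and a nest at the same time. We prove Theorem~\ref{main} in Section~5, and Theorems~\ref{sharp} and~\ref{example} in Section~6.

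\section{Counting products of elementary matrices}

A \emph{gate} consists of an edge of $G$ and an element of $\GL{2}{q}$, which acts on the two corresponding rows. Every operation along $G$ can be regarded as a gate. So a matrix which can be reduced with $k$ operations is a product of $k$ gates. We will use the estimate $|\GL{n}{q}|=q^{n^2}\prod_{r=1}^n(1-q^{-r})\ge q^{n^2}/4$.

The first lemma is the commutation argument of~\cite{Chr}, as adapted to graphs in~\cite{Wu}. We include the proof since we need it for all $q$.

\begin{lemma}\label{commute}
Almost all matrices need at least $(n^2-2n\log_qn)/\log_q(4eq^4\Delta)$ operations along $G$.
\end{lemma}

\begin{proof}
Since identity gates are allowed, it is enough to count products of exactly $k$ gates. Give a gate level $1$ if no earlier gate shares a vertex with it, and otherwise give it level one more than the largest level of such a gate. Sorting the gates by level does not change the product. The edges of each level form a matching, and each edge of level $i+1$ meets an edge of level $i$.

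There are at most $2^k$ choices for the sizes $r_1,\ldots,r_s$ of the levels, and at most $n^n$ choices for the first matching. The number of choices for the other matchings is at most
\[ \prod_{i<s}\binom{2\Delta r_i}{r_{i+1}}\le\binom{2\Delta k}{k-r_1}\le\binom{2\Delta k}{k}\le(2e\Delta)^k. \]
So there are at most $n^n(4eq^4\Delta)^k$ products. If $k$ is at most the stated bound, this is at most $q^{n^2}n^{-n}$.
\end{proof}

Given a product of gates, let $x_e$ be the number of gates on the edge $e$. Let $\partial U$ be the set of edges with exactly one end in $U$, and let $x(\partial U)=\sum_{e\in\partial U}x_e$. The next lemma is a standard rank argument (see e.g.~\cite{KMS}).

\begin{lemma}\label{rank}
Fix at most $2n$ non-empty sets $U\subseteq V$, each of size at most $n/2$. For almost all $A$, every product of gates equal to $A$ has $x(\partial U)\ge|U|/2$ for each of these sets.
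\end{lemma}

\begin{proof}
Consider the submatrix with rows in $U$ and columns outside $U$. For the identity it is zero. A gate on an edge of $\partial U$ changes at most one of its rows, and other gates preserve its rank. So for $A$ its rank is at most $x(\partial U)$.

Let $s=|U|$. If this rank is at most $s/2$, then some $\lfloor s/2\rfloor$ rows of the submatrix span the others. For a uniformly random $n\times n$ matrix with $n\ge8$, this has probability at most
\[ 2^sq^{-(n-3s/2)s/2}\le(2q^{-n/8})^s\le2q^{-n/8}. \]
So the proportion of $\GL{n}{q}$ for which the conclusion fails is at most $16nq^{-n/8}$.
\end{proof}

We now go beyond commutation. However many gates are used inside a set $U$, they can have few different effects if few gates cross its boundary. This is in the spirit of the input/output bounds of Hong and Kung~\cite{HK}. A related count, for the gates between the classes of a partition into equal parts, appears in~\cite{Laa}.

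Let $\cA$ be a family of pairwise disjoint non-empty subsets of $V$. Call an edge, or a gate on it, \emph{hidden} if both of its ends lie in the same member of $\cA$, and \emph{visible} otherwise. For an edge $e=uv$ put $\lambda(e)=\min\{\lambda(u),\lambda(v)\}$. The \emph{weight} of a product of gates is
\[
W_{\cA}=\sum_{U\in\cA}\big(|U|^2+|U|\,x(\partial U)\big)+\sum_{e\text{ visible}}\frac{x_e}{\lambda(e)}.
\]

\begin{lemma}\label{hidden}
For each $\cA$ and each $w\ge0$, at most $2^{O(w+n)}$ matrices are equal to a product of gates with $W_{\cA}\le w$.
\end{lemma}

\begin{proof}
We describe such a matrix using $O(w+n)$ bits. Extend $\cA$ to a partition of $V$ by adding singletons. For each part, list the visible gates which touch it, in the order in which they are applied. A gate on the edge $e$ is recorded by giving its end in the part, the neighbour at its other end, and its $2\times2$ matrix. This takes $O(|U|+1/\lambda(e))$ bits if the part is some $U\in\cA$, and $O(1/\lambda(e))$ bits otherwise. Marking the ends of the lists takes one more bit for each entry and for each list.

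Now let $U\in\cA$ and $m=x(\partial U)$. The $m$ visible gates touching $U$ divide the hidden gates of $U$ into $m+1$ runs. All remaining gates avoid $U$, so we can replace each run by a single factor. Call these factors $g_0,\ldots,g_m\in\GL{|U|}{q}$.

The $i$-th visible gate touches only one vertex of $U$. It therefore commutes with the subgroup $H_i\cong\GL{|U|-1}{q}$ acting on the other rows of $U$, whose index is $(q^{|U|}-1)q^{|U|-1}<q^{2|U|}$. Write $g_0=hg_0'$, where $h\in H_1$ and $g_0'$ comes from a fixed set of coset representatives. We may replace $g_0$ by $g_0'$ and $g_1$ by $g_1h$ without changing the product. Continuing in this way, we may assume that each of $g_0,\ldots,g_{m-1}$ is a coset representative. These take $O(|U|)$ bits each, and $g_m$ takes $O(|U|^2)$ bits.

The $j$-th occurrence of an edge in one list is the same gate as its $j$-th occurrence in the other list which contains it. So our description determines all the factors, and the relative order of any two which touch a common part. Any other two factors commute, so it determines the product.
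\end{proof}

We apply this at all depths of a nest and add up the results. Input/output bounds are added over the levels of a memory hierarchy in a similar way in~\cite{AACS}.

\begin{lemma}\label{lower}
Almost all matrices need $\Omega(n^2\tau)$ operations along $G$.
\end{lemma}

\begin{proof}
Fix a nest $\cF$ attaining the maximum in the definition of $\tau$. Any two of its members are disjoint or nested, so $|\cF|<2n$. For $U\in\cF$ let $y(U)$ be the sum of $1/|U'|$ over the members $U'$ which strictly contain $U$. For $t\ge0$ put
\[ \cA_t=\{U\in\cF: y(U)\le t<y(U)+1/|U|\}. \]
If $U\subsetneq U'$ then $y(U)\ge y(U')+1/|U'|$, so the members of $\cA_t$ are pairwise disjoint. There are at most $4n$ different families $\cA_t$.

By Lemmas~\ref{rank} and~\ref{hidden} there is a constant $c>0$ such that, for almost all $A$, every product of gates equal to $A$ satisfies
\[ W_{\cA_t}\ge cn^2\ \text{ for all } t\ge 0,\qquad x(\partial U)\ge|U|/2\ \text{ for all }U\in\cF. \]
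Take such a product, with $k$ gates, and integrate $W_{\cA_t}$ over $0\le t\le\tau$.

A set $U$ belongs to $\cA_t$ on an interval of length $1/|U|$. So it contributes at most $|U|+x(\partial U)\le3x(\partial U)$.

Next take an edge $e$, and let $v$ be an end of it with $\lambda(v)=\lambda(e)$. The members of $\cF$ containing $N[v]$ form a chain, and their intervals are consecutive and start at $0$. By the choice of $\cF$ their total length is at least $\tau-\lambda(v)$. On these intervals $e$ is hidden. So $e$ is visible on a subset of $[0,\tau]$ of measure at most $\lambda(e)$, and it contributes at most $x_e$.

Finally, for an edge $uv$ at most one member of a nest contains $u$ but not $v$. So each edge lies in at most two of the sets $\partial U$, and
\[ cn^2\tau\le3\sum_{U\in\cF}x(\partial U)+\sum_ex_e\le7k. \qedhere \]
\end{proof}

\section{Machines and lines}

We start with three simple observations.

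First, an interchange or an addition between arbitrary rows $u$ and $v$ takes $O(\rho(u,v))$ operations. We carry one row along a shortest path until it is next to the other, perform the operation, and undo the moves.

Second, some vertex $z$ has $\sum_v\rho(v,z)\le n\mu$. So any sequence of distinct vertices $v_1,\ldots,v_r$ satisfies
\begin{equation}\label{tour}
\sum_{i<r}\rho(v_i,v_{i+1})\le2n\mu.
\end{equation}
The cycle $(v_1\,\cdots\,v_r)$ is the product of the transpositions $(v_i\,v_{i+1})$. Listing the cycles of a permutation one after the other, we see that any permutation of the rows takes $O(n\mu)$ operations.

Third, as shown in~\cite{Wu} for $q=2$, we always have
\begin{equation}\label{trivial}
D(G)=O(n^2).
\end{equation}
Indeed, a column can be cleared with $O(n)$ operations by carrying the pivot row around a spanning tree in depth-first order. Doing this for each column leaves a permutation matrix, and $\mu\le n$.

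For disjoint $S,T\subseteq V$, a \emph{shear} from $S$ to $T$ adds to each row of $T$ some linear combination of the rows of $S$, and leaves all other rows unchanged. A \emph{machine} of \emph{size} $a\ge1$ is a pair $(S,T)$ of disjoint sets with $|T|=a$ and $|S|=b$, where $b$ is the largest power of two not exceeding $a$. Its \emph{cost} is the least $c$ such that every shear from $S$ to $T$ can be performed with at most $cab$ operations along $G$. These operations may involve any vertices of $G$. We say that the machine lies in a set $C$ if $S\cup T\subseteq C$.

Our basic machines use tables of linear combinations, as in striped elimination~\cite{AHM}. To avoid losing a constant factor, we collect many stripes in one central row before passing them on.

\begin{lemma}\label{star}
If $\deg(v)\ge3a$, then $N[v]$ contains a machine of size $a$ and cost at most $(1+o(1))/\log_qa$, where $o(1)\to0$ as $a\to\infty$.
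\end{lemma}

\begin{proof}
Let $s$ be the largest integer with $s^3q^s\le a$, so that $s=(1+o(1))\log_qa$. Choose disjoint sets $S,T,Z$ of neighbours of $v$, of sizes $b$, $a$ and $sq^s$ respectively. Fix a shear from $S$ to $T$. At all times each row is a formal linear combination of the original rows. Its \emph{$S$-part} consists of the terms coming from $S$.

Split $S$ into $\lceil b/s^2\rceil$ groups, each made up of at most $s$ stripes of at most $s$ rows. We treat the groups one at a time. For each stripe of the group and each linear combination of its rows, add this combination to a separate row of $Z$. This takes $O(s^2q^s)$ operations. By adding at most $s$ rows of $Z$ to row $v$, we can now change the $S$-part of row $v$ by any linear combination of the rows of the group.

For each $u\in T$ in turn, we make the $S$-part of row $v$ equal to the combination which row $u$ should receive from this group, and then add row $v$ to row $u$. Afterwards we make the $S$-part of row $v$ zero again and restore the rows of $Z$. The group takes at most $a(s+1)+O(s^2q^s)=as+O(a)$ operations.

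When all groups are done, row $v$ is correct up to a combination of the rows of $Z$. Each row of $T$ is correct up to a combination of the original rows of $Z\cup\{v\}$, and all other rows are correct. We repair row $v$ and then the rows of $T$, one term at a time, with $O(a|Z|)=O(a^2/s^2)$ operations. As $b>a/2$, the total is at most
\[ (b/s^2+1)(as+O(a))+O(a^2/s^2)=(1+o(1))ab/s. \qedhere \]
\end{proof}

A \emph{line} from a vertex $u$ to a vertex $u'$ is a non-empty sequence of machines $(S_1,T_1),\ldots,(S_r,T_r)$ on pairwise disjoint sets of vertices. It lies in $C$ if all its machines do. If the machines have sizes $a_i$ and costs $c_i$, then the \emph{size}, \emph{total cost} and \emph{length} of the line are
\[
\sigma=\sum_ia_i,\qquad\kappa=\sum_ia_ic_i,\qquad L=\max\sum_{i=0}^r\rho(u_i,u_{i+1}).
\]
Here $u_0=u$, $u_{r+1}=u'$, and the maximum is over all choices of $u_i\in S_i$ for $1\le i\le r$. We write $\diam C$ for the largest distance in $G$ between two vertices of $C$.

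\begin{lemma}\label{pipe}
There is a constant $K_0\ge1$ with the following property. Suppose that $C$ contains a line of size $\sigma$, total cost $\kappa$ and length $L$. Then for every positive integer $m$ with $m\sigma\le|C|/4$, the set $C$ contains a machine of size $m\sigma$ and cost at most
\[ \frac{\kappa+K_0(L+\diam C)}{\sigma}. \]
\end{lemma}

\begin{proof}
The line occupies at most $2\sigma$ vertices, so $C$ contains a machine $(S,T)$ of size $a=m\sigma$ which avoids it. Let $b=|S|$ and $b_i=|S_i|$. Each $b_i$ divides $b$, and $\sum b_i\le\sigma<2b$. Split $T$ into $m$ sets of size $\sigma$. It is enough to perform any shear from $S$ to one of these sets $T'$ with $b\kappa+O(b(L+\diam C))$ operations.

First interchange the rows of $T'$ with those of $T_1\cup\cdots\cup T_r$. This takes $O(b\diam C)$ operations. Put $S_0=S$, and regard the rows held in each of $S_0,\ldots,S_r$ as a queue. In a \emph{shift} we remove the front row of each queue. The row removed from $S_i$ is put at the vertex just vacated in $S_{i+1}$ and joins the back of that queue, the indices being taken modulo $r+1$. A shift is a cyclic permutation of $r+1$ rows, one from each $S_i$, so it takes $O(L+\diam C)$ operations.

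Number the rows which start in $S$ from $1$ to $b$, from front to back. Row $j$ enters $S_i$ in shift number $j+b_1+\cdots+b_{i-1}$ and leaves it $b_i$ shifts later. So for $1\le l\le b/b_i$, after shift number $lb_i+b_1+\cdots+b_{i-1}$ the set $S_i$ holds exactly the rows $(l-1)b_i+1,\ldots,lb_i$. At that moment we use the $i$-th machine to add the required combinations of these rows to the rows held in $T_i$.

After at most $3b$ shifts all the additions have been made. We then undo the shifts and the initial interchanges. The $i$-th machine has been used $b/b_i$ times, so the machines account for at most $\sum_i(b/b_i)c_ia_ib_i=b\kappa$ operations.
\end{proof}

Lemma~\ref{pipe} will be applied an unbounded number of times in succession, so we cannot afford to lose a constant factor each time. We therefore pay for its later uses in advance. Define the \emph{price} of a line from $u$ to $u'$ to be
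\[ p=\frac{\kappa+K_0L+4K_0\rho(u,u')}{\sigma}. \]
Suppose that for $1\le j\le l$ we have a line from $u_j$ to $u_j'$ of size $\sigma_j$ and price $p_j$, and that these lines lie in pairwise disjoint sets. We may regard their concatenation as a line from any vertex $u$ to any vertex $u'$. Its size is $\sigma=\sum\sigma_j$, and by the triangle inequality its price $p$ satisfies
\begin{equation}\label{concat}
p\sigma\le\sum_jp_j\sigma_j+5K_0g,
\end{equation}
where $g=\rho(u,u_1)+\sum_{j<l}\rho(u_j',u_{j+1})+\rho(u_l',u')$ is the total length of the gaps.

Fix $0<\eps\le1/4$. We call a non-empty set $C$ \emph{$t$-good} if for all $u,u'\in C$ it contains a line from $u$ to $u'$ of price at most $t$ and of size between $\eps|C|/4$ and $\eps|C|$. The reason for our definition of the price is that the lower bound on the size comes for free.

\begin{lemma}\label{free}
Suppose that for all $u,u'\in C$ the non-empty set $C$ contains a line from $u$ to $u'$ of price at most $t$ and size at most $\eps|C|$. Then $C$ is $t$-good.
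\end{lemma}

\begin{proof}
Suppose first that $\rho=\rho(u,u')\ge\frac12\diam C$, and take the given line from $u$ to $u'$. We may assume that its size $\sigma$ is less than $\eps|C|/4$. Apply Lemma~\ref{pipe} with $m=\lfloor\eps|C|/\sigma\rfloor\ge4$. The resulting machine has size in the required range. As a line from $u$ to $u'$ it has length at most $2\diam C\le4\rho$. So its price is at most
\[
\frac{\kappa+K_0L+2K_0\rho}{\sigma}+\frac{4K_0\rho+4K_0\rho}{4\sigma}=\frac{\kappa+K_0L+4K_0\rho}{\sigma}\le t.
\]

Now suppose that $\rho(u,u')<\frac12\diam C$. Choose $w,w'\in C$ at distance $\diam C$, take the line from $w$ to $w'$ given by the first case, and regard it as a line from $u$ to $u'$. The term $K_0L$ goes up by at most $2K_0\diam C$, while the distance term goes down by at least $2K_0\diam C$. So the price is still at most $t$.
\end{proof}

Finally we check that one large machine is enough to reduce any matrix.

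\begin{lemma}\label{finish}
If $G$ has a machine of cost at most $c$ and of size $a$ with $\eps n/8\le a\le\eps n$, then
\[ D(G)\le(1+O(\eps))cn^2+O(\eps^{-2}n\mu). \]
\end{lemma}

\begin{proof}
Call a shear from at most $b$ rows to at most $a$ rows a \emph{tile}. By permuting the rows before and after using the machine, we can perform any tile with $cab+O(n\mu)$ operations.

Every invertible matrix is the product of a permutation matrix, a lower unitriangular matrix, a diagonal matrix and an upper unitriangular matrix. The first and third of these take $O(n\mu)$ operations, as $\mu\ge1/2$. The two triangular factors are treated in the same way, so we consider the lower one.

Split $V$ into consecutive intervals $P_1,\ldots,P_r$, all of size $a$ except that the last may be smaller. Suppose that the rows in $P_1,\ldots,P_{j-1}$ already agree with the identity. Then at most $(j-1)a/b+1$ tiles clear the entries of the rows of $P_j$ to the left of the diagonal block. It remains to apply a lower unitriangular matrix $X$ to the rows of $P_j$.

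Choose a lower bidiagonal unitriangular matrix $M$ such that all entries of $XM$ just below the diagonal equal $1$. Then $XM-I$ is nilpotent of rank $|P_j|-1$. So $XM=YJY^{-1}$ for some $Y$, where $J$ is a single unipotent Jordan block. Borrowing $|P_j|$ other rows, we have
\[ \diag(X,I)=\diag(Y,Y^{-1})\diag(J,I)\diag(Y^{-1},Y)\diag(M^{-1},I). \]
Each of $J$ and $M^{-1}$ needs at most one addition for each pair of consecutive rows of $P_j$, so by~\eqref{tour} they take $O(n\mu)$ operations. For the other two factors we use Whitehead's identity $\diag(Y,Y^{-1})=Q(Y)Q(-I)$, where
\[
Q(Y)=\begin{pmatrix}I&Y\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-Y^{-1}&I\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix}.
\]
Since $a<2b$, it expresses each of them as a product of at most twelve tiles.

Altogether the two triangular factors need at most $n^2/(ab)+O(n/a)$ tiles and $O(rn\mu)$ further operations. As $\eps n/16\le b\le a\le\eps n$, the lemma follows.
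\end{proof}

\section{Growing a nest}

For $K\ge1$ put
\[
\tau_K=\max_{\cF}\ \min_{v\in V}\Bigg(\lambda(v)+\sum_{U\in\cF:\ N[v]\subseteq U}\frac K{|U|}\Bigg),
\]
so that $\tau\le\tau_K\le K\tau$. In this section we prove the following.

\begin{lemma}\label{grow}
For every $0<\eps\le1/4$ there are $K\ge1$ and $\eta>0$, depending only on $\eps$ and $q$, such that if $\tau_K\le\eta$ then some set of more than $n/2$ vertices is $(1+\eps)\tau_K$-good.
\end{lemma}

We let clusters of vertices grow and merge, and record the ones which grow in a nest. This is modelled on the primal-dual method for Steiner problems (see~\cite{GW}), but here a cluster grows at a speed roughly proportional to its size.

Put $K=400K_0/\eps$. Let $d_0$ be sufficiently large in terms of $\eps$ and $q$, and let $\eta=1/\log_q(d_0+1)$. Assume that $\tau_K\le\eta$. By considering the empty nest we get $\Delta\ge d_0$. Define the \emph{period} of a non-empty set $C$ to be $\pi(C)=K2^{-1-\lfloor\log_2|C|\rfloor}$. Then
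\[ \frac K{2|C|}\le\pi(C)\le\frac K{|C|}, \]
and if $C\subseteq C'$ then $\pi(C)/\pi(C')\in\{1,2,4,\ldots\}$.

\medskip
\noindent\textbf{The initial clusters.} Go through the vertices in order of non-increasing degree, and call a vertex a \emph{centre} if it is at distance at least $3$ from all earlier centres. Then every vertex $v$ is within distance $2$ of a centre of degree at least $\deg(v)$. Partition $V$ into \emph{cells} by assigning each vertex to a nearest centre. The cell of a centre $w$ contains $N[w]$ and has diameter at most $4$.

Let $C$ be the cell of $w$. If $\deg(w)<d_0$ we put $t(C)=\infty$. Otherwise apply Lemma~\ref{star} at $w$ with $a=\lfloor\eps\deg(w)\rfloor\le\eps|C|$. Regarded as a line between any two vertices of $C$, the resulting machine has price at most $(1+o(1))\lambda(w)+24K_0/a$. As $d_0$ is large, this is at most $(1+\eps/2)\lambda(w)$. Let $t(C)$ be the least integer multiple of $\pi(C)$ which is at least $(1+\eps/2)\lambda(w)$. By Lemma~\ref{free}, the cell $C$ is $t(C)$-good.

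\medskip
\noindent\textbf{The procedure.} We maintain a partition of $V$ into \emph{clusters}, starting with the cells, and a family $\cF$, which is initially empty. Every cluster $C$ will have the following property.
\begin{itemize}
\item[($*$)] If $t(C)$ is finite, then it is an integer multiple of $\pi(C)$ and $C$ is $t(C)$-good.
\end{itemize}

At each step let $t$ be the least value of $t(C)+\pi(C)$ over the current clusters, and call the clusters attaining it \emph{due}. If some due cluster has more than $n/2$ vertices, we put $t^*=t$ and stop. Otherwise we add all due clusters to $\cF$. We then form an auxiliary graph on the clusters, in which two clusters are adjacent if $G$ has an edge between them and at least one of them is due. For each component of this graph which contains a due cluster, we replace its clusters by their union $C'$ and put $t(C')=t$.

Since $\Delta\ge d_0$, the value $t$ is always finite, and it increases strictly from step to step. Since $G$ is connected, each due cluster added to $\cF$ is merged with at least one other cluster. So the procedure stops. A set $U$ which is added to $\cF$ is at once absorbed into a cluster containing $N[U]$, so $\cF$ is a nest.

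\medskip
\noindent\textbf{Property ($*$) is preserved.} Let $C'$ be formed in a step with value $t$. It contains a due cluster $C$, so $t$ is a multiple of $\pi(C)$ and hence of $\pi(C')$.

Call one of the old clusters $C$ \emph{ready} if $t(C)\le t$. Ready clusters are $t$-good, and due clusters are ready. A cluster which is not ready must be a cell, so it has diameter at most $4$.

Let $u,u'\in C'$. By Lemma~\ref{free} it is enough to find a line in $C'$ from $u$ to $u'$ of price at most $t$ and size at most $\eps|C'|$. If $u$ and $u'$ lie in the same ready cluster, then this cluster contains such a line. Otherwise the auxiliary graph has a walk $C_1,\ldots,C_r$ with $r\ge2$, from the cluster of $u$ to the cluster of $u'$, in which no ready cluster is repeated. Indeed, we take a path if the two clusters are different, and we step to a neighbour and back if they are the same.

Let $f$ be the number of due clusters on this walk. Of any two consecutive clusters at least one is due, so $f\ge1$ and $r\le2f+1$. Choose $u_j,u_j'\in C_j$ such that $u_1=u$, $u_r'=u'$ and $u_j'u_{j+1}$ is an edge of $G$ for each $j<r$. In each ready $C_j$ take a line from $u_j$ to $u_j'$ as given by ($*$), and concatenate these lines. The result has size $\sigma\le\eps|C'|$, and the total length of its gaps is
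\[ g\le(r-1)+4(r-f)\le10f. \]
Each of the lines used has price at most $t$. The line in a due cluster $C_j$ has price at most $t-\pi(C_j)$, and its size $\sigma_j$ satisfies $\sigma_j\pi(C_j)\ge\eps K/8=50K_0$. So by~\eqref{concat} the price $p$ of the concatenation satisfies
\[ p\sigma\le t\sigma-50K_0f+5K_0g\le t\sigma, \]
as required.

\medskip
\noindent\textbf{The value of $t^*$.} By ($*$), the cluster which stops the procedure is $t^*$-good. It remains to show that $t^*\le(1+\eps)\tau_K$. Since the final family $\cF$ is a nest, there is a vertex $v$ with
\[ \lambda(v)+\Sigma\le\tau_K,\qquad\text{where}\quad\Sigma=\sum_{U\in\cF:\ N[v]\subseteq U}\frac K{|U|}. \]
In particular $\lambda(v)\le\eta$, so $\deg(v)\ge d_0$. Let $w$ be a centre with $\rho(v,w)\le2$ and $\deg(w)\ge\deg(v)$. Let $C_0\subsetneq C_1\subsetneq\cdots\subsetneq C_m$ now denote the successive clusters containing $w$. Put $t_i=t(C_i)$ for $i\le m$ and $t_{m+1}=t^*$. The cluster $C_i$ was present at the start of the step with value $t_{i+1}$, so
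\[ t_{i+1}-t_i\le\pi(C_i)\le\pi(C_0)\qquad(0\le i\le m). \]
We add up these differences in three groups.

Consider first the indices $i<m$ with $C_i\in\cF$. Since $N[w]\subseteq C_0$ and $\cF$ is a nest, all but the first two of these sets contain $B(w,3)$, and hence $N[v]$. So these indices contribute at most $2\pi(C_0)+\Sigma$.

Next consider an index $i<m$ with $C_i\notin\cF$. Then $C_i$ was absorbed without being due, so $t_{i+1}-t_i<\pi(C_i)$. If this difference is positive, then $t_{i+1}$ is not a multiple of $\pi(C_i)$. It is a multiple of $\pi(C_{i+1})$, so $\pi(C_{i+1})\le\pi(C_i)/2$. Summing a geometric series, we see that these indices contribute at most $2\pi(C_0)$.

The index $m$ contributes at most $\pi(C_0)$. Since $t_0\le(1+\eps/2)\lambda(w)+\pi(C_0)$ and $d_0$ is large, we obtain
\[
t^*\le\Big(1+\frac\eps2\Big)\lambda(w)+\frac{6K}{\deg(w)}+\Sigma\le(1+\eps)\lambda(w)+\Sigma\le(1+\eps)\tau_K.
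\]
This completes the proof of Lemma~\ref{grow}.

\section{Proof of Theorem~\ref{main}}

Let $0<\eps\le1/4$, let $K$ and $\eta$ be given by Lemma~\ref{grow}, and suppose that $\tau_K\le\eta$. Put $t=(1+\eps)\tau_K$, and let $C$ be a $t$-good set with $|C|>n/2$. Take two vertices of $C$ at distance $\diam C$, and a line between them as in the definition of a $t$-good set. Its size $\sigma$ lies between $\eps n/8$ and $\eps|C|$, and
\[ \kappa+K_0L+4K_0\diam C\le t\sigma. \]
In particular
\begin{equation}\label{core}
\diam C\le n\tau_K.
\end{equation}
Moreover, Lemma~\ref{pipe} with $m=1$ gives a machine of size $\sigma$ and cost at most $t$. By Lemma~\ref{finish} we conclude that
\begin{equation}\label{upper}
D(G)\le(1+O(\eps))n^2\tau_K+O(\eps^{-2}n\mu)\qquad\text{whenever }\tau_K\le\eta.
\end{equation}

For the rest of this section take $\eps=1/4$, so that $K$ and $\eta$ depend only on $q$. If $\tau_K>\eta$, then $\tau>\eta/K$ and so $n\mu\le n^2=O(n^2\tau)$. In this case the theorem follows from~\eqref{trivial} and Lemma~\ref{lower}.

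Suppose then that $\tau_K\le\eta$. The upper bound follows from~\eqref{upper}, as $\tau_K\le K\tau$. For the lower bound, consider the non-empty sets among $U_r=\{v:\rho(v,C)\ge r\}$, where $r\ge1$. They have size less than $n/2$ and their boundaries are pairwise disjoint. By Lemmas~\ref{rank} and~\ref{lower}, for almost all matrices the number $k$ of operations needed satisfies both $k=\Omega(n^2\tau)$ and
\[ k\ge\frac12\sum_{r\ge1}|U_r|=\frac12\sum_v\rho(v,C). \]
Since $\rho(u,v)\le\rho(u,C)+\diam C+\rho(v,C)$, it follows from~\eqref{core} that
\[ n\mu\le n\diam C+2\sum_v\rho(v,C)\le Kn^2\tau+4k=O(k). \]
Hence $k=\Omega(n^2\tau+n\mu)$, and Theorem~\ref{main} is proved.

\section{Proofs of Theorems~\ref{sharp} and~\ref{example}}

We need some estimates which hold for every connected graph and every $K\ge1$.

Let $v$ be any vertex. The members of a nest which contain $N[v]$ form a chain of proper subsets of $V$, and the $r$-th smallest of them contains $B(v,r)$. Also $\max_u\rho(u,v)\le nR(v)$, as each term of $R(v)$ is at least $1/n$. Therefore
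\begin{equation}\label{ball}
\tau_K\le\lambda(v)+KR(v),\qquad\mu\le2nR(v).
\end{equation}

Let $1\le r\le\max_u\rho(u,v)$ and let $v=v_0,v_1,\ldots,v_r$ be a shortest path. The sets $N[v_{3j}]$ with $3j<r$ are disjoint and lie in $B(v,r)$, so $|B(v,r)|\ge r\delta/3$. Therefore
\begin{equation}\label{thick}
R(v)\le\frac{3(1+\ln n)}\delta,\qquad\mu\le\frac{3n}\delta.
\end{equation}

Finally, let $U$ be a maximal member of a non-empty nest, and let $u\in U$ have a neighbour outside $U$. Then no member of the nest contains $N[u]$. Therefore
\begin{equation}\label{mindeg}
\tau_K\le\frac1{\log_q(\delta+1)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Since $\Delta\to\infty$, the lower bound follows from Lemma~\ref{commute}. For the upper bound, fix $\eps$ and let $K$ and $\eta$ be given by Lemma~\ref{grow}. We claim that
\[ \tau_K\le\frac{1+o(1)}{\log_q\Delta}\qquad\text{and}\qquad\mu=o\Big(\frac n{\log\Delta}\Big). \]
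In case (a) this follows from~\eqref{mindeg} and~\eqref{thick}, and in case (c) it follows from~\eqref{ball}. By~\eqref{thick}, condition (b) implies condition (c).

In particular $\tau_K\le\eta$ from some point on, and~\eqref{upper} gives
\[ D(G)\le(1+O(\eps)+o(1))\frac{n^2}{\log_q\Delta}. \]
As $\eps$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{example}]
Partition $V$ into classes $V_0,V_1,\ldots,V_m$ with $\sqrt n\le|V_0|\le2\sqrt n$ and $|V_i|=d$ for $i\ge1$. Join two vertices if they lie in the same class or in consecutive classes. Then $\delta\ge d$ and $\Delta=\Theta(\sqrt n)$. Put $\beta=\min\{1/\log d,(\log n)/d\}$.

By~\eqref{mindeg} we have $\tau=O(1/\log d)$. By~\eqref{ball} and~\eqref{thick}, applied to a vertex of $V_0$, we also have $\tau=O(1/\log n+(\log n)/d)$. So $\tau=O(1/\log n+\beta)$. Furthermore $\mu\le3n/d=O(n\beta)$.

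In the other direction, the sets $U_j=V_0\cup\cdots\cup V_j$ with $j\ge2$ and $|U_j|\le n/2$ form a nest. If $v\in V_0\cup V_1$, then all of them contain $N[v]$, and
\[ \sum_j\frac1{|U_j|}=\sum_j\frac1{|V_0|+jd}=\Omega\Big(\frac{\log n}d\Big). \]
Every other vertex $v$ has $\lambda(v)\ge1/\log_q(3d)$. So $\tau=\Omega(\beta)$. The empty nest gives $\tau\ge1/\log_qn$.

Hence $n^2\tau+n\mu=\Theta(n^2/\log n+n^2\beta)$, and the result follows from Theorem~\ref{main}.
\end{proof}

\end{document}
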